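# First-order primal-dual algorithm with nonmonotonic predicted step sizes: the exact growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual algorithm in which each step size is predicted from a local estimate of the operator norm and is then used without being tested. The step may grow by a factor $\phi_n$ per iteration, up to an arbitrary cap. Existing guarantees for this rule need $\sum(\phi_n-1)<\infty$, which forces the step sizes to converge. We show that summability is unnecessary. If $\phi_n\to\phi$, then the algorithm converges on every solvable convex problem if and only if $\phi=1$, however slowly the limit is approached. It then has an ergodic rate $\mathcal O(1/N)$, and a linear rate under an error bound. When the step sizes can vary by a factor $\kappa$, the threshold for a constant growth factor is $1+\kappa^{-\Theta(1)}$. The same argument removes summability from the self-adaptive extragradient, subgradient extragradient and forward-backward-forward methods.

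## 1 Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces. We consider the minimization of $g(x)+f(Kx)$ in its saddle point form
$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y),\tag{1}
$$
where

- $K:X\to Y$ is linear;
- $g$ and $f$ are proper, lower semicontinuous and convex.

The primal-dual algorithm (PDA) of Chambolle and Pock [5] alternates proximal steps in $x$ and $y$. Its admissible constant step sizes have been enlarged several times [2, 17], but they depend on $\|K\|$. This norm may be costly to compute, and the iterates may rarely move in the directions that attain it. Malitsky and Pock [12] therefore use a linesearch to enforce the local condition
$$
\sqrt\beta\,\lambda_n\|K^*(y_n-y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|,\tag{2}
$$
where $\lambda_n$ and $\beta\lambda_n$ are the primal and dual step sizes.

Chang and Liu [6] instead use the observed quotient to predict the *next* step size:
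$$
\lambda_{n+1}=\min\left\{\frac{\alpha\|y_n-y_{n-1}\|}{\sqrt\beta\,\|K^*(y_n-y_{n-1})\|},\ \phi_n\lambda_n,\ \hat\lambda\right\}.\tag{3}
$$
Their main theorems concern $\phi_n\equiv1$, while their experiments use $\phi_n>1$. They present this nonmonotonic version as a heuristic, switch the growth off after finitely many iterations, and leave its rate open. Rules of the same form are common for variational inequalities, with either no growth [18] or summable growth [10].

Under these restrictions $\lambda_n$ converges. Then (2) eventually holds with a slightly larger $\alpha$, and the usual energy argument applies. The guarantee is thus for a method that has stopped adapting. Since the total growth is bounded, one encounter with a large singular value limits all later steps.

With non-summable growth, (2) can fail infinitely often, and each failure can increase the energy. To our knowledge, convergence was not known in this regime. Methods that allow persistent growth either reject trial steps [1, 12] or change the iteration by averaging [9, 11, 15].

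**Contributions.** We determine how fast the steps in (3) may grow when no step is rejected or corrected. Let $\kappa$ be the ratio of the cap $\hat\lambda$ to the guaranteed lower bound on the steps.

- The PDA converges if $\limsup\phi_n<1+(2\kappa)^{-C_0}$, where $C_0$ depends only on $\alpha$ and the extrapolation parameter. In particular, $\phi_n\to1$ suffices for every problem and every cap. This covers the whole parameter range of [6] (Theorem 1).
- Under the same condition, the ergodic rate is $\mathcal O(1/N)$ and convergence is linear under an error bound (Theorem 2). We also give an explicit rule with these guarantees that grows geometrically and slows down only after a drop in the step size (Corollary 1).
- If $\phi_n\to\phi\ge1+8/(\alpha\kappa)^2$ and $\kappa$ is large, the PDA fails on a two-dimensional problem for an open set of starting points (Theorem 3). Hence no limit $\phi>1$ is safe.
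- Summability can also be dropped for three standard methods for monotone inclusions (Theorem 4).

The proof rests on the fact that a large displacement cannot appear without earlier motion. While the step size is nearly constant, a displacement of size $d$ forces one of order at least $d/\sqrt j$ to have occurred $j$ iterations earlier. The harmonic series diverges, so the energy dissipated before a rare failure of (2) exceeds the energy that the failure injects.

Section 2 collects notation. Section 3 states the algorithm and proves convergence and rates. Section 4 gives the counterexample, Section 5 treats monotone inclusions, and Section 6 concludes.

## 2 Preliminaries

We assume that the set $\mathcal S$ of saddle points of (1) is nonempty. It is the zero set of the maximal monotone operator
$$
A(x,y)=\big(\partial g(x)+K^*y\big)\times\big(\partial f^*(y)-Kx\big).
$$
The following facts are standard [3].

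**Fact 1.** If $h$ is proper, lower semicontinuous and convex, and $x^+=\operatorname{prox}_{\lambda h}(x)$, then for all $\bar x$,
$$
2\lambda[h(x^+)-h(\bar x)]\le\|x-\bar x\|^2-\|x^+-\bar x\|^2-\|x^+-x\|^2 .
$$

**Fact 2.** Let $A$ be maximal monotone, $\eta\in A\xi$ and $\tau>0$. Put $\xi^+=(I+\tau A)^{-1}\xi$ and $\eta^+=(\xi-\xi^+)/\tau$. Then $\eta^+\in A\xi^+$ and $\|\eta^+\|\le\|\eta\|$.

**Fact 3.** If $a_n\ge0$, $a_{n+1}\le a_n+\varepsilon_n$ and $\sum|\varepsilon_n|<\infty$, then $\{a_n\}$ converges.

For $\xi=(\bar x,\bar y)\in\operatorname{dom}g\times\operatorname{dom}f^*$, not necessarily a saddle point, define the convex functions
$$
P_\xi(x)=\mathcal L(x,\bar y)-\mathcal L(\bar x,\bar y),\qquad D_\xi(y)=\mathcal L(\bar x,\bar y)-\mathcal L(\bar x,y).
$$
If $\eta=(\eta^x,\eta^y)\in A\xi$, the subgradient inequality gives
$$
B_{\xi,\eta}(x):=P_\xi(x)-\langle\eta^x,x-\bar x\rangle\ge0,\qquad D_\xi(y)\ge\langle\eta^y,y-\bar y\rangle.\tag{4}
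$$
Likewise, if $p=(x,y)$ and $r\in Ap$, then
$$
P_\xi(x)+D_\xi(y)\le\langle r,p-\xi\rangle.\tag{5}
$$

## 3 Primal-Dual Algorithm with Nonmonotonic Step Sizes

---

**Algorithm 1** (PDA with predicted step sizes)

*Step 0.* Take $\delta>\frac{\sqrt5-1}2$, $0<\alpha<1/\sqrt\delta$, $\beta>0$ and $0<\lambda_0=\lambda_1\le\hat\lambda<\infty$. Choose $(x_0,y_0)\in X\times Y$. Set $x_1=\operatorname{prox}_{\lambda_0g}(x_0-\lambda_0K^*y_0)$ and $n=1$.

*Step 1.* Compute
$$
\begin{aligned}
z_n&=x_n+\delta(x_n-x_{n-1}),\\
y_n&=\operatorname{prox}_{\beta\lambda_nf^*}(y_{n-1}+\beta\lambda_nKz_n),\\
x_{n+1}&=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_nK^*y_n).
\end{aligned}
$$

*Step 2.* Choose $\phi_n\in[1,\frac{1+\delta}\delta]$. If $K^*y_n\ne K^*y_{n-1}$, define $\lambda_{n+1}$ by (3). Otherwise set $\lambda_{n+1}=\lambda_n$.

*Step 3.* Increase $n$ by one and go to Step 1.

---

**Remark 1.** This is the scheme of [6, Section 3.3], without the correction step and without the requirement that $\phi_n=1$ eventually. Our convergence proof follows a single trajectory, so $\phi_n$ may depend on the iterates.

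By induction, $\underline\lambda\le\lambda_n\le\hat\lambda$ for all $n$, where
$$
\underline\lambda:=\min\Big\{\lambda_0,\frac{\alpha}{\sqrt\beta\|K\|}\Big\}.\qquad\text{We put}\quad\kappa:=\hat\lambda/\underline\lambda .
$$
The substitution $y=\sqrt\beta\,y'$ reduces the algorithm to the case $\beta=1$, which we assume from now on. For $n\ge1$, write
$$
\begin{gathered}
p_n=(x_n,y_n),\quad w_n=(x_n,y_{n-1}),\quad u_n=x_n-x_{n-1},\quad e_n=y_n-y_{n-1},\\
\theta_n=\lambda_n/\lambda_{n-1},\qquad k_n=\lambda_nK^*e_n,\qquad v_n=\theta_nu_n-k_n .
\end{gathered}
$$
Step 2 and the optimality conditions of the proximal steps give
$$
\|k_n\|\le\frac{\alpha}{\theta_{n+1}}\|e_n\|,\qquad r_n:=\Big(-\frac{v_n}{\lambda_n},\ -\frac{e_n}{\lambda_n}+\delta Ku_n\Big)\in Ap_n.\tag{6}
$$
Let $g_n=g+\langle K^*y_n,\cdot\rangle$, so that $x_{n+1}=\operatorname{prox}_{\lambda_ng_n}(x_n)$. Define
$$
\begin{aligned}
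U_{n+1}&=2\lambda_n[g_n(x_n)-g_n(x_{n+1})]-\|u_{n+1}\|^2&&(n\ge1),\\
\Gamma_n(\xi)&=(1+\delta)P_\xi(x_n)-\delta P_\xi(x_{n-1})+D_\xi(y_n)&&(n\ge2).
\end{aligned}
$$
If $\eta\in A\xi$, then (4) implies
$$
\Gamma_n(\xi)\ge(1+\delta)B_{\xi,\eta}(x_n)-\delta B_{\xi,\eta}(x_{n-1})+\langle\eta,(z_n,y_n)-\xi\rangle.\tag{7}
$$

The first lemma refines the energy inequality of [12, 6].

**Lemma 1.** We have $\|u_{n+1}\|^2\le U_{n+1}\le\|v_n\|^2$ for $n\ge1$. For $n\ge2$, put
$$
\begin{aligned}
h_n&:=\|e_n\|^2+\delta\theta_n(U_n+\|u_n\|^2)-2\delta\langle k_n,u_n\rangle\\
&\phantom{:}=\|e_n\|^2-\frac\delta{\theta_n}\|k_n\|^2+\frac\delta{\theta_n}\|v_n\|^2+\delta\theta_nU_n,
\end{aligned}\tag{8}
$$
and $b_n:=h_n-U_{n+1}$. Then, for every $\xi=(\bar x,\bar y)\in\operatorname{dom}g\times\operatorname{dom}f^*$,
$$
2\lambda_n\Gamma_n(\xi)\le\|w_n-\xi\|^2-\|w_{n+1}-\xi\|^2-b_n,\tag{9}
$$
$$
2\lambda_n\Gamma_n(\xi)\le\|y_{n-1}-\bar y\|^2-2\langle v_n,x_n-\bar x\rangle-h_n.\tag{10}
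$$

*Proof.* Fact 1 and the inclusion $-v_n/\lambda_n\in\partial g_n(x_n)$ give, respectively,
$$
\begin{aligned}
2\lambda_n[g_n(x_n)-g_n(\bar x)]&\le\|x_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2+U_{n+1},\\
2\lambda_n[g_n(x_n)-g_n(\bar x)]&\le-2\langle v_n,x_n-\bar x\rangle.
\end{aligned}\tag{11}
$$
The first line with $\bar x=x_n$ gives $U_{n+1}\ge\|u_{n+1}\|^2$. The second with $\bar x=x_{n+1}$ gives $U_{n+1}\le2\langle v_n,u_{n+1}\rangle-\|u_{n+1}\|^2\le\|v_n\|^2$.

Expanding the definitions yields
$$
\Gamma_n(\xi)=[g_n(x_n)-g_n(\bar x)]+\delta[g_n(x_n)-g_n(x_{n-1})]+[f^*(y_n)-f^*(\bar y)-\langle Kz_n,y_n-\bar y\rangle].
$$
After multiplication by $2\lambda_n$, the second bracket equals $-\theta_n(U_n+\|u_n\|^2)+2\langle k_n,u_n\rangle$. By Fact 1, the third is then at most $\|y_{n-1}-\bar y\|^2-\|y_n-\bar y\|^2-\|e_n\|^2$. The two bounds (11) on the first bracket give (9) and (10). $\square$

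### 3.1 Convergence Analysis

Let $q=\delta/(1+\delta)$. Fix $\varepsilon\in(0,\frac12)$, depending only on $\alpha$ and $\delta$, such that
$$
\delta\alpha^2<(1-\varepsilon)^3,\qquad q(1+\varepsilon)^3<1,\qquad t_0<t_1,\tag{12}
$$
where
$$
t_0:=\max\Big\{0,\,1-\frac\delta{1+\varepsilon}\Big\},\qquad t_1:=\min\{\delta(1-\varepsilon),\,\delta^2\}.
$$
This is possible because $\delta\alpha^2<1$ and $1-\delta<\delta^2$. In this section, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\delta$ and $\varepsilon$, and **not on the problem or on $\kappa$**.

In Lemmas 2–4 we assume that $\theta_n\le1+\varepsilon$ for all $n\ge n_0$, where $n_0\ge2$. We call an index $n$ *regular* if $\theta_n\ge1-\varepsilon$ and $\theta_{n+1}\ge1-\varepsilon$. Set $\chi_n=0$ if $n$ is regular and $\chi_n=1$ otherwise.

We measure the recent motion of the iterates by $d_n\ge0$, defined by
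$$
\begin{aligned}
d_{n_0}^2&=U_{n_0}+\|e_{n_0}\|^2+\|k_{n_0}\|^2+\lambda_{n_0}^2\|r_{n_0}\|^2,\\
d_n^2&=U_n+\|e_n\|^2+\|k_n\|^2+\frac{d_{n-1}^2}{1+\varepsilon}\qquad(n>n_0).
\end{aligned}\tag{13}
$$

**Lemma 2.** Let $n\ge n_0$.

(i) We have $\|p_n-p_{n-1}\|\le d_n$ and $U_{n+1}+|b_n|\le Cd_n^2$. The points $w_n$, $w_{n+1}$ and $(z_n,y_n)$ lie within distance $Cd_n$ of $p_n$.

(ii) If $n>n_0$, then $d_n\le C\theta_{n+1}^{-2}d_{n-1}$.

(iii) We have $b_n\ge c(\|e_n\|^2+\|k_n\|^2)+t_1U_n-t_0U_{n+1}-C\chi_nd_n^2$.

(iv) If $n$ is regular, then $2\lambda_n\Gamma_n(\xi)+\delta\theta_nU_n\le\max\{1,\theta_n/\delta\}\,\|w_n-\xi\|^2$ for every $\xi$ as in Lemma 1.

*Proof.* (i) Use $\|u_n\|^2\le U_n$, $\|u_{n+1}\|^2\le U_{n+1}\le\|v_n\|^2\le Cd_n^2$, and the first expression in (8).

(ii) Monotonicity of $\partial f^*$ at $y_n$ and $y_{n-1}$ gives
$$
\|e_n\|^2\le\theta_n\langle e_{n-1},e_n\rangle+\langle k_n,z_n-z_{n-1}\rangle .
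$$
By (i), $U_n\le Cd_{n-1}^2$, and $z_n-z_{n-1}=(1+\delta)u_n-\delta u_{n-1}$ has norm at most $Cd_{n-1}$. Hence (6) yields first $\|e_n\|\le C\theta_{n+1}^{-1}d_{n-1}$ and then $\|k_n\|\le C\theta_{n+1}^{-2}d_{n-1}$.

(iii) If $n$ is not regular, this follows from (i). If $n$ is regular, then (6) and (12) give
$$
\|e_n\|^2-\frac\delta{\theta_n}\|k_n\|^2\ge c(\|e_n\|^2+\|k_n\|^2).\tag{14}
$$
Insert (14) and $\|v_n\|^2\ge U_{n+1}$ into the second expression in (8).

(iv) By (14), $h_n\ge\frac\delta{\theta_n}\|v_n\|^2+\delta\theta_nU_n$. Use this in (10), together with
$$
-2\langle v_n,x_n-\bar x\rangle-\frac\delta{\theta_n}\|v_n\|^2\le\frac{\theta_n}\delta\|x_n-\bar x\|^2.\qquad\square
$$

The residual $r_n$ contains $Ku_n$, which the step size rule does not measure. The next lemma finds a point near $p_n$ whose residual is controlled without using $\|K\|$.

**Lemma 3.** For $n\ge n_0$ and $\eta\in A\xi$,
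$$
B_{\xi,\eta}(x_n)+\langle\eta,p_n-\xi\rangle\le C\,\frac{d_n}{\lambda_n}\big(d_n+\|p_n-\xi\|+\lambda_n\|\eta\|\big).\tag{15}
$$
In particular, there exist $\xi$ and $\eta\in A\xi$ with $\|p_n-\xi\|=\lambda_n\|\eta\|\le Cd_n$.

*Proof.* Write (15) as $Q_n\le C\Phi_n$. By (4) and (5),
$$
Q_{n_0}\le\langle r_{n_0},p_{n_0}-\xi\rangle\le\Phi_{n_0}.
$$
The right side of (7) equals $(1+\delta)Q_n-\delta Q_{n-1}-\delta\langle\eta^y,e_n\rangle$. Thus (9) and Lemma 2(i) give
$$
Q_n\le qQ_{n-1}+C\Phi_n\qquad(n>n_0).
$$
For $0\le j\le n-n_0$ we have
$$
d_{n-j}\le(1+\varepsilon)^{j/2}d_n,\qquad\|p_{n-j}-p_n\|\le j(1+\varepsilon)^{j/2}d_n,\qquad\lambda_{n-j}^{-1}\le(1+\varepsilon)^j\lambda_n^{-1}.
$$
Therefore $\Phi_{n-j}\le(j+1)(1+\varepsilon)^{2j}\Phi_n$. Iterating the recursion and using (12) proves (15).

For the last claim, take $\xi=(I+\lambda_nA)^{-1}p_n$ and $\eta=(p_n-\xi)/\lambda_n$. Then (15) gives $\|p_n-\xi\|^2\le Cd_n(d_n+2\|p_n-\xi\|)$. $\square$

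We now compare the PDA with a proximal point trajectory, which is used only in the proof. Comparisons of this kind go back to the theory of nonlinear semigroups [7]. The obstacle here is the negative term $-\delta P_\xi(x_{n-1})$, which no longer telescopes when $\xi$ moves. We handle it by averaging over the *future* of the trajectory.

**Lemma 4.** For all $\eta\in A\xi$ and $n_0\le m<N$,
$$
\sum_{n=m}^Nd_n^2\le C\Big(\|p_m-\xi\|^2+d_m^2+\|\eta\|^2\sum_{n=m}^N\lambda_n^2+\sum_{n=m+1}^N\chi_nd_n^2\Big).\tag{16}
$$

*Proof.* *Step 1: the comparison trajectory.* Put
$$
\tau_l=(1+\delta)\lambda_l-\delta\lambda_{l+1},\qquad\sigma_l=\lambda_l\|\eta\|.
$$
By (12), $\tau_l>0$ for $l\ge n_0$. Let $(\xi_m,\eta_m)=(\xi,\eta)$, and for $l>m$ let
$$
\xi_l=(I+\tau_lA)^{-1}\xi_{l-1},\qquad\eta_l=(\xi_{l-1}-\xi_l)/\tau_l .
$$
By Fact 2, $\eta_l\in A\xi_l$ and $\|\eta_l\|\le\|\eta\|$. For $l\ge n>m$, define
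$$
\mu_{n,l}=(1-q)q^{l-n}\tau_l,\qquad\zeta_n=(1-q)\sum_{l\ge n}q^{l-n}\xi_{l-1},\qquad W_n=\sum_{l\ge n}\mu_{n,l}B_{\xi_l,\eta_l}\ge0 .
$$
Note that $(1-q)\tau_l=\lambda_l-q\lambda_{l+1}$. For $j\ge0$ we have
$$
\mu_{n,n+j}\le q^j(1+\varepsilon)^j\lambda_n,\qquad\|\xi_{n+j}-\xi_{n-1}\|\le C(j+1)(1+\varepsilon)^j\sigma_n .
$$
By (12), the series defining $\zeta_n$ converges, and
$$
\|\zeta_n-\xi_{n-1}\|\le C\sigma_n,\qquad\sum_{l\ge n}\frac{\mu_{n,l}}{\lambda_n}\|\xi_l-\zeta_n\|^2\le C\sigma_n^2.\tag{17}
$$
By (15), $W_n$ is finite at every $x_i$ with $i\ge n_0$. The choice of $\tau_l$ gives
$$
\sum_{l\ge n}\mu_{n,l}=\lambda_n,\qquad\sum_{l\ge n}\mu_{n,l}\eta_l=\zeta_n-\zeta_{n+1},\qquad(1+\delta)W_n\ge\delta W_{n+1}.\tag{18}
$$
In particular, $\|\zeta_n-\zeta_{n+1}\|\le\sigma_n$.

Define the energy
$$
E_n=\|w_n-\zeta_n\|^2+2\delta W_n(x_{n-1})\ge0\qquad(n>m).
$$
By (15), $\lambda_mB_{\xi_l,\eta_l}(x_m)\le C(d_m^2+\|p_m-\xi_l\|^2+\sigma_m^2)$. Together with (17) and Lemma 2(i), this gives
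$$
E_{m+1}\le C(\|p_m-\xi\|^2+d_m^2+\sigma_m^2).\tag{19}
$$

*Step 2: descent of the energy.* Put $\rho_n=\sigma_n(\sigma_n+d_n)$. Sum (7) at the points $\xi_l$ with the weights $\mu_{n,l}$. Using (17), (18) and Lemma 2(i), we obtain
$$
\sum_{l\ge n}\mu_{n,l}\Gamma_n(\xi_l)\ge\delta W_{n+1}(x_n)-\delta W_n(x_{n-1})+\langle\zeta_n-\zeta_{n+1},w_{n+1}-\zeta_n\rangle-C\rho_n.\tag{20}
$$
The right side of (9) is affine in $\xi$, with gradient of norm at most $Cd_n$. Averaging (9) with the weights $\mu_{n,l}/\lambda_n$ therefore gives
$$
2\sum_{l\ge n}\mu_{n,l}\Gamma_n(\xi_l)\le\|w_n-\zeta_n\|^2-\|w_{n+1}-\zeta_n\|^2-b_n+C\rho_n .
$$
We also have
$$
\|w_{n+1}-\zeta_{n+1}\|^2\le\|w_{n+1}-\zeta_n\|^2+2\langle\zeta_n-\zeta_{n+1},w_{n+1}-\zeta_n\rangle+\sigma_n^2 .
$$
When these three inequalities are combined, the inner products cancel and
$$
E_{n+1}\le E_n-b_n+C\rho_n.\tag{21}
$$

*Step 3: the terminal term.* Suppose that $N$ is regular. Average Lemma 2(iv) with the weights $\mu_{N,l}/\lambda_N$. Then use (17), (20) and $W_{N+1}\ge0$, and divide by $\max\{1,\theta_N/\delta\}$. The result is
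$$
t_1U_N\le E_N+C\sigma_N\sqrt{E_N}+C\rho_N .
$$
Since $t_0<t_1$, Young's inequality gives $t_0U_N\le E_N+C\rho_N$. If $N$ is not regular, we use $U_N\le d_N^2$. In both cases,
$$
t_0U_N\le E_N+C\rho_N+C\chi_Nd_N^2.\tag{22}
$$

*Step 4: summation.* Sum (21) over $m<n<N$, and apply Lemma 2(iii) and (22). Since $t_0<t_1$, this yields
$$
c\sum_{m<n<N}(U_n+\|e_n\|^2+\|k_n\|^2)\le E_{m+1}+C\sum_{n=m+1}^N(\rho_n+\chi_nd_n^2).
$$
By (13), the sum on the left plus $d_m^2$ is at least $c\sum_{n=m}^{N-1}d_n^2$. By Lemma 2(ii), $d_N^2\le Cd_{N-1}^2+\chi_Nd_N^2$. It remains to absorb the products $\sigma_nd_n$ by Young's inequality and to use (19). $\square$

The next lemma controls the last sum in (16). Its first step produces a bound like the one-sided $A_1$ condition for weights [14]. Its second step is an elementary form of the self-improvement property of such weights.

**Lemma 5.** For each $a\ge1$ there is a constant $C_a$ with the following property. Let $\kappa\ge1$. For indices at least $n_0$, let the positive numbers $\lambda_n$ satisfy
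$$
\lambda_n\le\kappa\lambda_m,\qquad\theta_{n+1}:=\lambda_{n+1}/\lambda_n\le1+(2\kappa)^{-C_a}.
$$
For $n>n_0$, put $\nu_n=|\log\theta_n|+|\log\theta_{n+1}|$ and $\omega_n=e^{a\nu_n}-1$. Suppose that the numbers $d_n\ge0$ satisfy, for all $n_0\le m<N$,
$$
\sum_{n=m}^Nd_n^2\le a\,d_m^2\sum_{n=m}^N\frac{\lambda_n^2}{\lambda_m^2}+\sum_{n=m+1}^N\omega_nd_{n-1}^2.\tag{23}
$$
Then, for all $n_0\le m<N$,
$$
\sum_{n=m+1}^N\omega_nd_{n-1}^2\le(2\kappa)^{C_a}d_m^2+\frac12\sum_{n=m}^Nd_n^2.\tag{24}
$$

*Proof.* Let $\gamma=e^2a$, $R=\lceil2e^{2\gamma}\rceil$ and $\Pi=(e^4\kappa^2)^a$. Let $I$ be the least integer with $2^I\ge2\Pi^3$, and let $J=R^I$. Since $J\le(4\Pi^3)^{\log_2R}$, we can choose $C_a$ independently of $\kappa$ so that
$$
\gamma J\Pi^2\le(2\kappa)^{C_a}.
$$
Then $\log\theta_n\le1/J$.

On any set of at most $J$ consecutive indices,
$$
\sum|\log\theta_n|=2\sum(\log\theta_n)_+-\sum\log\theta_n\le2+\log\kappa .
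$$
On every such set we therefore have
$$
\sum\omega_n\le\prod(1+\omega_n)\le\Pi.\tag{25}
$$

*Step 1: short intervals.* Let $0\le N-m<J$. Then $\lambda_n\le e\lambda_m$ for $m\le n\le N$. By (23), the partial sums $S_n=\sum_{l=m}^nd_l^2$ satisfy
$$
S_n\le\gamma(N-m+1)d_m^2+\sum_{l=m+1}^n\omega_lS_{l-1}\qquad(m\le n\le N).
$$
The discrete Gronwall inequality gives
$$
\sum_{n=m}^Nd_n^2\le\gamma(N-m+1)\,d_m^2\prod_{n=m+1}^N(1+\omega_n).\tag{26}
$$

*Step 2: one term is small compared with its past.* Fix $n\ge n_0+J$. Define the blocks
$$
\mathcal A_0=\{n\},\qquad\mathcal A_i=\{l:R^{i-1}<n-l+1\le R^i\}\quad(1\le i\le I).
$$
Put $\Lambda_i=\sum_{l\in\mathcal A_i}d_l^2$ and $\Pi_i=\prod_{l\in\mathcal A_i}(1+\omega_l)$. For $l\in\mathcal A_{i+1}$, apply (26) on the interval from $l$ to $\max\mathcal A_i$. This gives
$$
\frac{\Lambda_i}{n-l+1}\le\gamma\,\Pi_i\Pi_{i+1}\,d_l^2 .
$$
Sum over $l\in\mathcal A_{i+1}$. Since
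$$
\sum_{R^i<j\le R^{i+1}}\frac1j\ge\log\frac R2\ge2\gamma,
$$
we obtain $\Lambda_i\le\frac12\Pi_i\Pi_{i+1}\Lambda_{i+1}$. Iterating this inequality and using (25) gives
$$
d_n^2\le2^{-I}\Pi^2\sum_{n-J<l\le n}d_l^2.\tag{27}
$$

*Step 3: summation.* By (25) and (26), the terms of the left side of (24) with $n\le m+J$ total at most $\gamma J\Pi^2d_m^2$. By (27) and (25), the remaining terms total at most
$$
2^{-I}\Pi^2\sum_{l=m}^Nd_l^2\sum_{l<n\le l+J}\omega_n\le2^{-I}\Pi^3\sum_{l=m}^Nd_l^2\le\frac12\sum_{l=m}^Nd_l^2.\qquad\square
$$

**Theorem 1.** There is a constant $C_0$, depending only on $\alpha$ and $\delta$, such that the iterates $(x_n,y_n)$ of Algorithm 1 converge to a saddle point whenever
$$
\limsup_{n\to\infty}\phi_n<1+(2\kappa)^{-C_0}.\tag{28}
$$
In particular, they converge whenever $\phi_n\to1$.

*Proof.* We first choose the constants. If $\chi_n=1$, then $\nu_n\ge\varepsilon$. By Lemma 2(ii), $d_n^2\le Ce^{4\nu_n}d_{n-1}^2$. For a sufficiently large $a=a(\alpha,\delta)$, the constant $C$ in (16) therefore satisfies
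$$
C\chi_nd_n^2\le(e^{a\nu_n}-1)\,d_{n-1}^2.\tag{29}
$$
Apply Lemma 4 to the pair $(\xi,\eta)$ that Lemma 3 provides at index $m$. After enlarging $a$, this gives (23).

Take $C_0\ge C_a$ with $2^{-C_0}\le\varepsilon$. By (28), there is $n_0\ge2$ such that $\theta_n\le1+(2\kappa)^{-C_0}$ for all $n\ge n_0$. Lemmas 2–5 then apply.

Now apply Lemma 4 with $\eta=0$ and with $\xi$ the saddle point nearest to $p_m$. By (29) and (24), the last sum in (16) can be absorbed into the left side. Letting $N\to\infty$ gives
$$
\sum_{n=m}^\infty d_n^2\le(2\kappa)^C\big(\operatorname{dist}(p_m,\mathcal S)^2+d_m^2\big)\qquad(m\ge n_0).\tag{30}
$$
Consequently $d_n\to0$ and $\sum|b_n|<\infty$.

Let $\xi\in\mathcal S$, and put $a_n=\|w_n-\xi\|^2+2\delta\lambda_nP_\xi(x_{n-1})$. Since $P_\xi,D_\xi\ge0$ and $\delta\lambda_{n+1}\le(1+\delta)\lambda_n$, inequality (9) gives $a_{n+1}\le a_n-b_n$. By Fact 3, $a_n$ converges, so $\{p_n\}$ is bounded. Then (15) with $\eta=0$ shows that $P_\xi(x_n)\to0$. Hence $\|p_n-\xi\|$ converges for every $\xi\in\mathcal S$.

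By (6), $r_n\to0$. The graph of $A$ is closed, so every cluster point of $\{p_n\}$ belongs to $\mathcal S$. Taking $\xi$ to be a cluster point completes the proof. $\square$

### 3.2 Ergodic and Linear Convergence Rates

For $N\ge2$, put $s_N=\delta\lambda_2+\sum_{n=2}^N\lambda_n$ and
$$
X_N=\frac{\delta\lambda_2x_1+\sum_{n=2}^N\lambda_nz_n}{s_N},\qquad Y_N=\frac{\delta\lambda_2y_1+\sum_{n=2}^N\lambda_ny_n}{s_N}.
$$

**Theorem 2.** Assume (28).

(i) There is $\Omega<\infty$ such that, for all $N\ge2$ and all $\xi=(\bar x,\bar y)\in\operatorname{dom}g\times\operatorname{dom}f^*$,
$$
\mathcal L(X_N,\bar y)-\mathcal L(\bar x,Y_N)\le\frac{\|(x_0,y_0)-\xi\|^2+\Omega}{s_N}.
$$
Here $s_N\ge(N-1)\underline\lambda$.

(ii) Suppose that $\operatorname{dist}(p,\mathcal S)\le H\operatorname{dist}(0,Ap)$ for some $H>0$ and all $p$ near the limit of the iterates. Then the iterates converge R-linearly.

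*Proof.* (i) The weights $\tau_n=(1+\delta)\lambda_n-\delta\lambda_{n+1}$ are nonnegative for all $n$. By convexity,
$$
\begin{aligned}
s_N[P_\xi(X_N)+D_\xi(Y_N)]&\le\sum_{n=2}^{N-1}\tau_nP_\xi(x_n)+(1+\delta)\lambda_NP_\xi(x_N)+\delta\lambda_2D_\xi(y_1)+\sum_{n=2}^N\lambda_nD_\xi(y_n)\\
&=\sum_{n=2}^N\lambda_n\Gamma_n(\xi)+\delta\lambda_2[P_\xi(x_1)+D_\xi(y_1)].
\end{aligned}
$$
By (9) and (5), the last expression is at most
$$
\frac12\|w_2-\xi\|^2+\frac12\sum_{n\ge2}|b_n|+\delta\lambda_2\langle r_1,p_1-\xi\rangle .
$$
The series converges by (30), and Young's inequality gives the claim.

(ii) By (6) and the error bound, $\operatorname{dist}(p_m,\mathcal S)$ is at most a fixed multiple of $d_m$ for large $m$. By (30), the tails $S_m=\sum_{n\ge m}d_n^2$ then satisfy $S_m\le H'(S_m-S_{m+1})$ for some $H'>1$. So $S_m$ and $d_m$ decay geometrically. The claim follows from $\|p_m-p_{m-1}\|\le d_m$. $\square$

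**Remark 2.** If $g$ and $f$ are piecewise linear-quadratic, then the graph of $A$ is a finite union of polyhedra, and the error bound in (ii) holds [13]. This includes the LASSO, matrix games and nonnegative least squares, which are the three test problems of [6].

**Remark 3.** Non-summable growth lets the step size recover completely. Suppose that $\sum(\phi_n-1)=\infty$ and that $0<\|K^*e_n\|\le L_{\rm loc}\|e_n\|$ for all large $n$. Put $\lambda_{\rm loc}=\min\{\hat\lambda,\alpha/L_{\rm loc}\}$. Then $\lambda_{n+1}\ge\min\{\phi_n\lambda_n,\lambda_{\rm loc}\}$ for large $n$. Hence eventually $\lambda_n\ge\lambda_{\rm loc}$, whatever the values of $\lambda_0$ and $\|K\|$.

The growth factor need not be reduced on a fixed schedule.

**Corollary 1.** Let $\varepsilon\in(0,\frac12)$ satisfy (12), and choose
$$
\phi_n=1+\frac{\varepsilon}{1+I_n},\qquad I_n=\#\{1\le l\le n:\lambda_l<(1-\varepsilon)\lambda_{l-1}\}.
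$$
Then the conclusions of Theorems 1 and 2 hold for every problem and every cap. One admissible choice is $\delta=1$, $\alpha=0.8$, $\varepsilon=0.1$.

*Proof.* If $I_n\to\infty$, then $\phi_n\to1$. Otherwise all large indices are regular, and (30) follows directly from Lemma 4 for a large $n_0$. The rest of both proofs is unchanged. $\square$

## 4 Divergence when the Growth Factors Stay Above One

The mechanism is a constraint with a large coefficient. The step size grows while the constraint is inactive. When the iterate reaches the constraint, it is thrown far back, and the step size recovers during the return.

**Theorem 3.** Fix the parameters in Step 0 and a prescribed sequence $\phi_n\to\phi>1$. There is $\kappa_0$, depending only on $\alpha$ and $\delta$, with the following property. Suppose that
$$
\kappa\ge\max\{\kappa_0,\hat\lambda/\lambda_0\},\qquad\phi\ge1+\frac8{(\alpha\kappa)^2}.
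$$
Then there is a problem on $\mathbb R^2\times\mathbb R^2$ with $\hat\lambda/\underline\lambda=\kappa$ and a unique saddle point, for which Algorithm 1 fails on a nonempty open set of starting points. From these points the iterates do not converge, and the ergodic averages do not converge to the saddle point.

*Proof.* *The problem.* By scaling, assume $\beta=\hat\lambda=1$. Put $L=\alpha\kappa$. Define nominal step sizes by
$$
\ell_1=\ell_2=1/\kappa,\qquad\ell_{j+1}=\min\{\phi\ell_j,1\}\quad(j\ge2).
$$
Let $j_0$ be the first index with $\ell_{j_0}=1$, and set
$$
T=j_0+\lceil\kappa\rceil+3,\qquad M=\ell_1+\dots+\ell_{T-1}+\delta-\tfrac12 .
$$
Then $\kappa\le M\le\frac1{\phi-1}+\kappa+6+\delta$, and $\frac1{\phi-1}\le L^2/8$. For a large enough $\kappa_0$ we have
$$
L\ge4,\qquad\kappa\le M\le L^2/4-2.\tag{31}
$$

Write the primal variable as $(x,x')$ and the dual variable as $(y,y')$. With $\iota$ denoting an indicator function, take
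$$
K=\operatorname{diag}(L,\alpha),\qquad g(x,x')=-x+\iota\{x\ge-M,\ x'=0\},\qquad f^*(y,y')=\iota\{y\ge0\}+\tfrac12y'^2 .
$$
The unique saddle point is $x=x'=y'=0$, $y=1/L$. All step sizes lie in $[1/\kappa,1]$, and the first coordinates obey
$$
y_n=\max\{0,\ y_{n-1}+\lambda_nLz_n\},\qquad x_{n+1}=\max\{-M,\ x_n+\lambda_n(1-Ly_n)\}.
$$

The second coordinates only keep the denominator in (3) nonzero. We consider starting points with $0<|y_1'|<1$. For $n\ge2$ we have $y_n'=y_{n-1}'/(1+\lambda_n)$. Hence $y_n'-y_{n-1}'$ is nonzero and tends to zero, uniformly over these starting points. The quotient in (3) therefore equals

- $1$, if $y_n=y_{n-1}$;
- $1/\kappa+o(1)$, if $|y_n-y_{n-1}|>1$.

Here and below, $o(1)$ refers to $n\to\infty$ and is uniform over the same starting points.

*The cycle.* Consider the condition
$$
x_{n+1}=-M,\qquad1<y_n<L,\qquad|y_n-y_{n-1}|>1.\tag{32}
$$
We claim that there is $m\ge2$ such that, for $n\ge m$, condition (32) at $n$ implies (32) at $n+T$.

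Assume (32). Then $\lambda_{n+1}=1/\kappa+o(1)$ and $z_{n+1}\le-M$. Since $\lambda_{n+1}LM\ge L>y_n$, we get $y_{n+1}=0$. Thus $|y_{n+1}-y_n|>1$ and $\lambda_{n+2}=1/\kappa+o(1)$.

Let $2\le j\le T$, and suppose that $y_{n+1}=\dots=y_{n+j-1}=0$. Then $\lambda_{n+i}=\ell_i+o(1)$ for $1\le i\le j$, and
$$
z_{n+j}=-M+\sum_{i<j}\ell_i+\delta\ell_{j-1}+o(1).
$$
The main term increases with $j$. For $j=T-2,\,T-1,\,T$ it equals $-\frac32,\,-\frac12,\,\frac12$. By induction, for large $n$ we have $y_{n+j}=0$ for $1\le j<T$ and $y_{n+T}=L/2+o(1)$. Also $x_{n+T}\le1$, so (31) gives
$$
x_{n+T}+\lambda_{n+T}(1-Ly_{n+T})\le2-L^2/4\le-M .
$$
This proves the claim.

*Entering the cycle.* Start from $(x_0,x_0')=(-M,0)$ and $(y_0,y_0')=(s,1)$ with $s\ge0$. Near these points, any finite number of iterates depends continuously on the starting point, because the denominators in (3) are nonzero.

As long as $y_0,\dots,y_l\ge1$, we have $x_{l+1}=-M$ and $y_{l+1}=\max\{0,y_l-\lambda_{l+1}LM\}$. Thus $\min_{0\le l\le m}y_l$ is zero for $s=0$ and tends to infinity with $s$. Choose $s$ so that this minimum equals $L/2$. Then
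$$
y_m=L/2,\qquad y_{m-1}-y_m\ge L,\qquad x_m+\lambda_m(1-Ly_m)<-M .
$$
So (32) holds at $n=m$ for this starting point and for all nearby ones.

From each of these points, $y_n$ equals $0$ infinitely often and exceeds $1$ infinitely often. On each cycle,
$$
\sum_{j=1}^T\lambda_{n+j}z_{n+j}\le-\tfrac32+o(1),\qquad\sum_{j=1}^T\lambda_{n+j}\le T .
$$
The first coordinate of $X_N$ therefore has a negative upper limit, whereas it is $0$ at the saddle point. $\square$

Theorems 1 and 3 together give the characterization stated in the abstract.

**Corollary 2.** Fix the parameters in Step 0 and a prescribed sequence $\phi_n\to\phi$. Algorithm 1 converges from every starting point, on every problem (1) that has a saddle point, if and only if $\phi=1$.

## 5 Self-Adaptive Methods for Monotone Inclusions

Lemma 5 does not use the structure of (1). In this section, let $A=A_0+F$ on a Euclidean space, where $A_0$ is maximal monotone and $F$ is monotone and $L$-Lipschitz. Assume that $A$ has a zero. For $0<\alpha<1$, $0<\lambda_0\le\hat\lambda<\infty$ and $\phi_n\ge1$, let
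$$
p_n=(I+\lambda_nA_0)^{-1}(w_n-\lambda_nFw_n),\qquad\lambda_{n+1}=\min\Big\{\frac{\alpha\|w_n-p_n\|}{\|Fw_n-Fp_n\|},\ \phi_n\lambda_n,\ \hat\lambda\Big\}.
$$
The quotient is read as $+\infty$ when its denominator vanishes. Put $k_n=\lambda_n(Fw_n-Fp_n)$ and $\kappa=\hat\lambda/\min\{\lambda_0,\alpha/L\}$. We consider three updates:

- forward-backward-forward [16]: $w_{n+1}=p_n+k_n$;
- extragradient [8], when $A_0$ is the normal cone of a closed convex set $Z$: $w_{n+1}=\operatorname{proj}_Z(w_n-\lambda_nFp_n)$;
- subgradient extragradient [4]: the same update, with $Z$ replaced by $\{w:\langle w_n-\lambda_nFw_n-p_n,w-p_n\rangle\le0\}$.

**Theorem 4.** There is $\phi^*>1$, depending only on $\alpha$ and $\kappa$, such that each of these methods converges to a zero of $A$ whenever $\limsup\phi_n<\phi^*$. In particular, $\phi_n\to1$ suffices.

*Proof.* Constants may now depend on $\alpha$ and $\kappa$. Put $d_n=\|w_n-p_n\|$ and $r_n=(w_n-p_n-k_n)/\lambda_n\in Ap_n$. Then
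$$
\|w_{n+1}-p_n\|\le\|k_n\|\le\min\{\kappa,\alpha/\theta_{n+1}\}\,d_n,\qquad\lambda_n\|r_n\|\le Cd_n .
$$
For all $\eta\in A\xi$, each of the three methods satisfies
$$
\|w_{n+1}-\xi\|^2+2\lambda_n\langle\eta,p_n-\xi\rangle\le\|w_n-\xi\|^2-d_n^2+\|k_n\|^2.\tag{33}
$$
For the first method, (33) is an identity when $\eta$ is replaced by $r_n$, and monotonicity of $A$ gives the inequality. For the other two, the projection inequalities give
$$
\|w_{n+1}-\xi\|^2+2\lambda_n\langle Fp_n,p_n-\xi\rangle\le\|w_n-\xi\|^2-d_n^2-\|w_{n+1}-p_n\|^2+2\langle k_n,w_{n+1}-p_n\rangle .
$$
This implies (33), because $\langle Fp_n,p_n-\xi\rangle\ge\langle F\xi,p_n-\xi\rangle\ge\langle\eta,p_n-\xi\rangle$.

Next, $p_n=(I+\lambda_{n+1}A_0)^{-1}(p_n+\lambda_{n+1}(r_n-Fp_n))$. The resolvent is nonexpansive, so $\|p_{n+1}-p_n\|\le Cd_n$, and hence $d_{n+1}\le Cd_n$.

Fix $\varepsilon\in(0,1-\alpha)$ and define $\chi_n$ as in Section 3.1. Given $\eta\in A\xi$ and $m$, let $\xi_m=\xi$ and $\xi_n=(I+\lambda_nA)^{-1}\xi_{n-1}$ for $n>m$. Apply (33) to $\xi_n$ and $\eta_n=(\xi_{n-1}-\xi_n)/\lambda_n$. With Fact 2, this gives
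$$
\begin{aligned}
\|w_{n+1}-\xi_n\|^2&\le\|w_n-\xi_{n-1}\|^2-\|w_n-p_n-\lambda_n\eta_n\|^2+\|k_n\|^2\\
&\le\|w_n-\xi_{n-1}\|^2-cd_n^2+C\lambda_n^2\|\eta\|^2+C\chi_nd_n^2 .
\end{aligned}
$$
Summation proves (16). The bound $d_n\le Cd_{n-1}$ gives (29), and the choice $(\xi,\eta)=(p_m,r_m)$ gives (23).

Take $\phi^*=1+(2\kappa)^{-C_a}$. As in Theorem 1, Lemma 5 yields $\sum d_n^2<\infty$. By (33) and Fact 3, $\|w_n-\xi\|$ converges for every zero $\xi$ of $A$. Since $d_n\to0$ and $r_n\to0$, every cluster point of $\{w_n\}$ is a zero of $A$. Hence $\{w_n\}$ converges to a zero. $\square$

**Remark 4.** The additive rule of [10] has $\lambda_n+\pi_n$ in place of $\phi_n\lambda_n$ and assumes $\sum\pi_n<\infty$. By Theorem 4 with $\phi_n=1+\pi_n/\lambda_n$, it is enough that $\pi_n\to0$ when the problem is monotone and the steps are capped.

**Remark 5.** No constant factor $\phi>1$ is safe for the extragradient method either. Take
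$$
\hat\lambda=1,\qquad L=2+\frac{2\phi}{\phi-1},\qquad F(w)=-1+L\max\{w,0\},\qquad Z=[-M,\infty).
$$
Here $M-\frac12$ is the sum of those numbers $2\alpha\phi^j/L$, $j\ge0$, that are less than one. One iteration maps $(w,\lambda)=(-\frac12,1)$ to $(-M,2\alpha/L)$. The following iterations see only $F=-1$, and they return exactly to $(-\frac12,1)$.

## 6 Conclusions

Predicted step sizes can keep adapting throughout the run without a linesearch. Among convergent sequences of growth factors, $\phi_n\to1$ is necessary and sufficient for the PDA to converge on all solvable problems. The usual ergodic and linear rates are retained. For constant factors and large $\kappa$, the threshold lies between $1+(2\kappa)^{-C_0}$ and $1+8/(\alpha\kappa)^2$.

The exponent $C_0$ given by our proof is large, and we have not determined the sharp one. We have also not treated the accelerated algorithm of [6], in which the ratio of the primal and dual step sizes varies.
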